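\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mmin}{\mu_{\min}}
\begin{document}

\title{The Price of Decoupling Source and Channel Decisions in Age of Information Scheduling with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing regret guarantees for Age of Information (AoI) scheduling with side information assume that an optimal source policy is given, so that only the channel must be learned. We determine the cost of removing this assumption. There are $M\ge2$ sources with Bernoulli arrivals of rate $\lambda\in(0,1)$ and one transmission per slot. Success probabilities are bounded away from zero and linear in an arbitrary sequence of side information. For fixed network parameters and a scheduler that sees this sequence $W$ slots ahead, the minimax AoI regret over $T$ slots is at least $c(\sqrt T+Te^{-CW})$ and at most $C(\sqrt T\ln^3T+Te^{-cW})$, for constants $c,C>0$. The lower bound holds even for a single channel. Thus sublinear regret is impossible without forecasts, and a forecast of logarithmic length is necessary and sufficient for the square-root rate. For some Markov side information, ignoring it when choosing the source causes a linear loss even against a causal scheduler. If outages are allowed, a forecast of $T/4$ slots still leaves linear regret with two sources.
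\end{abstract}

\begin{IEEEkeywords}
Age of Information, contextual bandit, lower bound, channel prediction
\end{IEEEkeywords}

\section{Introduction}
The Age of Information (AoI) \cite{kaul} measures how stale a destination's knowledge of a source is. When several sources share several unreliable channels, a scheduler must decide in each slot which source to serve and which channel to use.

With known statistics and random arrivals, the Max-Weight policy \cite{kadota} is a simple and effective source policy. The index policy of \cite{sun} also takes account of the age of the waiting packet. With unknown statistics, channel selection becomes a bandit problem \cite{fatale,atay}. Chen, Wang, Wang and Song \cite{chen} add side information, such as pilot measurements, and use linear contextual bandits. They relate the AoI regret to the number of sub-optimal channel selections and deduce a sublinear bound.

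Both \cite{atay} and \cite{chen} decouple the two decisions by assuming that one source policy is optimal for every channel policy. In the algorithms of \cite{chen}, the source is chosen before the side information is read, and coupled policies are left as an open direction. Decoupling is lossless when fresh packets are always available, even on drifting channels \cite{wang}. Its cost under random arrivals and time-varying channels has, to our knowledge, not been determined.

We show that this cost is linear in the horizon for every $M\ge2$ and $\lambda\in(0,1)$, because the best source depends on future channel quality. We then determine how fast a forecast of the side information removes it, up to the constants in the exponent. All results concern one transmission per slot.

Forecasts have been studied in other models. Banerjee \emph{et al.} \cite{banerjee} propose receding-horizon AoI scheduling when each user has its own adversarial channel. In our model all sources see the same channels. Zhang \emph{et al.} \cite{zhang} prove that regret decays exponentially in the forecast length for finite Markov decision processes under a mixing condition. Our upper bound follows their idea, with unbounded ages and learned forecasts. Li \emph{et al.} \cite{li} prove an exponential lower bound for online convex optimization with switching costs. Our lower bound, the main contribution, has a different obstacle. Decisions are discrete, so a small influence of the future causes regret only at a near-tie, and the optimal policy that defines these ties is not known explicitly.

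\section{Problem Formulation}
\subsection{System Model}
We use the single-pair model of \cite{chen}, with $M$ sources, $N$ channels and slots $t=1,\dots,T$. At the start of each slot, each source independently generates a packet with probability $\lambda$ and discards any older one. The scheduler selects a source $m(t)$ and a channel $n(t)$, and then observes whether the transmission succeeded. Channel $n$ succeeds, independently of the past, with probability
\[
\mu_n(t)=\bm\theta^{\top}\bm b_n(t)\in[\mmin,1].
\]
Here $\bm\theta\in\mathbb R^d$ is unknown, $\bm b_n(t)$ is the side information, and both have norm at most $2$. This is the model of \cite{chen} with the noise term set to zero. Except in Section~\ref{sec:outage}, $\mmin>0$. Write $\mu^\star(t)=\max_n\mu_n(t)$.

An \emph{instance} consists of $\bm\theta$ and a sequence of side information, both fixed in advance. A scheduler has \emph{window} $W$ if in slot $t$ it knows $\bm b_n(\tau)$ for all $n$ and all $\tau\le t+W$. The setting of \cite{chen} is $W=0$. Schedulers may randomize, use the ages, and couple their two decisions. In the lower bounds they may also probe with dummy packets.

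\subsection{Age of Information}
Let $u_m(t)$ be the generation slot of the newest packet of source $m$. Let $g_m(t)$ be that of its newest packet delivered before slot $t$, with $u_m(0)=g_m(1)=0$. The AoI is $x_m(t)=t-g_m(t)$. Source $m$ is \emph{pending} if $u_m>g_m$, and a successful transmission replaces $g_m$ by $u_m$. A scheduler is \emph{work-conserving} if it serves a pending source whenever there is one.

\subsection{Optimization Problem}
The optimal policy $\pi^\star$ knows the instance, but not the future arrivals or outcomes. The AoI regret of a scheduler $\pi$ is
\[
R(T)=\E\sum_{t=1}^T\sum_{m=1}^M\big(x_m^{(\pi)}(t)-x_m^{(\pi^\star)}(t)\big).
\]
Let $R_W^\star(T)$ be its minimax value over schedulers with window $W$ and over instances.

For a sequence $\nu$ of success probabilities, let $J_t(u,g;\nu)$ be the minimum expected total age in slots $t+1,\dots,T$, given $u(t)=u$ and $g(t+1)=g$. Let $g^m$ be $g$ with $g_m$ replaced by $u_m$. The \emph{value of a delivery} in slot $t$ is
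\[
D_m(u,g;\nu)=J_t(u,g;\nu)-J_t(u,g^m;\nu)\ge0 .
\]
With $D_m(t)=D_m(u(t),g(t);\mu^\star)$, Appendix~\ref{app:value} shows that
\begin{equation}\label{eq:id}
R(T)=\sum_{t=1}^T\E\Big[\mu^\star(t)\max_mD_m(t)-\mu_{n(t)}(t)D_{m(t)}(t)\Big].
\end{equation}
Every term is nonnegative. The best channel depends only on the present, whereas $D_m(t)$ depends on $\mu^\star(t+1),\mu^\star(t+2),\dots$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $M,d,\lambda,\mmin$ and the interval $[\alpha,\beta]$ of Theorem~\ref{thm:lower}, but not on $T$ or $W$.

\section{Problem Resolution}
\subsection{AoI Regret Bound}
\begin{theorem}\label{thm:lower}
Let $M\ge2$, $N\ge1$, $d\ge2$, $\lambda\in(0,1)$ and $0<\mmin<\alpha<\beta<1$. For every scheduler with window $W$:
\begin{enumerate}
\item[(a)] If $T\ge C(W+1)$, some instance has $R(T)\ge cTe^{-CW}$, even if the scheduler is given $\bm\theta$.
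\item[(b)] If $T\ge C$, some instance has $R(T)\ge c\sqrt T$, even if $W=T$.
\end{enumerate}
These instances satisfy $\mu_1(t)\in[\alpha,\beta]$ and $\mu_n(t)=\mmin$ for all $n\ge2$ and all $t$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lower}; we describe the idea. Suppose that source 1 holds a fresh packet, while source 2 holds a stale packet that would reduce the age by more. Serving source 2 gains more now, but its next packet may soon compete with source 1. When these ages are of order $h$, we show that $D_1-D_2$ is affine in $h$ up to an exponentially small error. Its slope is explicit and depends on the channel quality $W+1$ slots ahead. Its intercept is unknown, and we eliminate it by comparing three values of $h$. This produces two futures that agree inside the window and require different sources.
\end{IEEEproof}

\begin{rem}
These instances have a positive floor and a positive gap, as required in \cite[Theorem~1]{chen}, and channel 1 is always best. A scheduler can therefore avoid every sub-optimal channel selection and still have linear regret. That theorem is conditional on a universally optimal source policy. Our proof shows that such a policy need not exist, for any $M\ge2$ and $\lambda\in(0,1)$ (Appendix~\ref{app:lower}).
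\end{rem}

\begin{rem}
The conditions $M\ge2$ and $\lambda<1$ are necessary for part (a). If $M=1$, there is no source decision. If $\lambda=1$, serving the oldest source is optimal for every sequence of outcomes \cite[Proposition~1]{wang}.
\end{rem}

\subsection{Decoupled Policy}
The benchmark $\pi^\star$ knows the future side information. Decoupled policies also lose against a benchmark that does not.

\begin{corollary}\label{cor:markov}
Let $M\ge2$, $N=1$, $d\ge2$, $\lambda\in(0,1)$ and $\mmin\in(0,1)$, and let $\bm\theta$ be known. There is a finite-state Markov chain of side information with the following property. For all large $T$, some scheduler with window $0$ has expected total age at least $cT$ below that of every scheduler that does not read the side information, even one that knows the law of the chain.
\end{corollary}

With one channel, the algorithms of \cite{chen} are of the latter kind, whichever age-based source policy they use.

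\subsection{Coupled Policy}
Algorithm~\ref{alg} commits to each channel in advance using the optimistic rule of \cite{abbasi}. It then chooses the source by planning with the optimistic success probabilities. The resulting feedback delay is handled by interleaving copies of the learner, as in \cite{weinberger}. The algorithm uses no dummy packets and does not need to know $\mmin$.

\begin{algorithm}
\caption{Coupled scheduling with window $W$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $W'=\min\{W,\lceil\ln^2T\rceil\}$ and $\omega=2+\sqrt{d\ln(5T^5)}$.
\STATE Set $\bm A_j=\bm I_d$ and $\bm y_j=\bm0$ for $j=0,\dots,W'$.
\FOR{$t=1,\dots,T$}
\FOR{each uncommitted slot $\tau\le\min\{t+W',T\}$}
\STATE With $j=\tau\bmod(W'+1)$, commit to the channel $n(\tau)$ maximizing $\bm y_j^\top\bm A_j^{-1}\bm b_n(\tau)+\omega\|\bm b_n(\tau)\|_{\bm A_j^{-1}}$.
\STATE Let $\hat\nu_\tau$ be the maximum, projected onto $[0,1]$.
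\ENDFOR
\IF{some source is pending}
\STATE Serve a pending source maximizing $D_m(u(t),g(t);\hat\nu)$, taking $\hat\nu_\tau=1$ for $\tau>t+W'$.
\STATE Observe the outcome $o_t\in\{0,1\}$. With $\bm b=\bm b_{n(t)}(t)$ and $j=t\bmod(W'+1)$, add $\bm b\bm b^\top$ to $\bm A_j$ and $o_t\bm b$ to $\bm y_j$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\lambda\in(0,1)$, $\mmin>0$ and $T\ge2$. On every instance, Algorithm~\ref{alg} has $R(T)\le C(\sqrt T\ln^3T+Te^{-cW})$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. If $T<C(W+1)$, then $Te^{-W}$ is bounded and Theorem~\ref{thm:lower}(b) dominates it. Hence, under the assumptions of Theorem~\ref{thm:lower}, for all $T\ge C$ and all $W\ge0$,
\[
c\big(\sqrt T+Te^{-CW}\big)\le R^\star_W(T)\le C\big(\sqrt T\ln^3T+Te^{-cW}\big).
\]
The minimax regret is therefore sublinear if and only if $W\to\infty$ as $T\to\infty$. The shortest window giving $\sqrt T$ regret, up to logarithmic factors, has length $\Theta(\ln T)$.

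\section{An Example with Outages}\label{sec:outage}
Theorem~\ref{thm:lower} uses rare states, so its constants are small. If outages are allowed, the same conflict appears in typical states and survives very long forecasts.

\begin{proposition}\label{prop}
Let $M=2$, $N=1$, $\mmin=0$ and $\lambda\in(0,1)$, and let $\bm\theta$ be known. Write $r=1-\lambda$. For any windows $W\le T/4$,
\[
\liminf_{T\to\infty}\frac{R_W^\star(T)}{T}\ge\frac{r^3}{3(2-\lambda)^2}\sum_{k\ge1}r^{2k}(1-r^k)^2 .
\]
The right side is asymptotic to $1/(144\lambda)$ as $\lambda\to0$. Conversely, $R_0^\star(T)\le2rT/\lambda$.
\end{proposition}

The proof is in Appendix~\ref{app:outage}. It follows that the floor $\mmin>0$ cannot be removed from Theorem~\ref{thm:upper}.

\section{Conclusion}
With several sources, random arrivals and arbitrary side information, sublinear AoI regret cannot be obtained by channel learning alone. When success probabilities have a positive floor, a logarithmic forecast is necessary and sufficient for the square-root rate. The exact decay rate in $W$, its dependence on $M$, and the case of several transmissions per slot remain open.

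\appendices
\section{The Value of a Delivery}\label{app:value}
As in \cite{atay,chen}, take i.i.d.\ uniform variables $U_t$ on $[0,1]$, and let a channel succeed when $U_t$ is at most its success probability. In the problem defining $J_t$, revealing past values of $U$ does not change the optimum. We may therefore regard its policies as functions of the arrivals and these values.

\emph{Work conservation.} Run any scheduler on a simulated state and use its channel. Whenever it selects no source that is really pending, serve a pending source instead, or send a dummy packet if there is none. The real $g$ dominates the simulated one. Thus, in the lower bounds and in the definition of $J_t$, we may assume work conservation and a transmission in every slot.

\emph{Regret identity.} Imitation shows that $J_t$ is nonincreasing in $g$, so $D_m\ge0$. The Bellman equation is
\begin{multline}\label{eq:bell}
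J_{t-1}(u',g)=\sum_m(t-g_m)\\+\E\big[J_t(u,g)-\nu_t\max_mD_m(u,g)\big],
\end{multline}
where the arrivals of slot $t$ turn $u'$ into $u$, and $J_T=0$. Under any scheduler, the conditional mean of $J_t(u(t),g(t+1))$ given the decision is $J_t(u(t),g(t))-\mu_{n(t)}(t)D_{m(t)}(t)$. Telescoping with $\nu=\mu^\star$ shows that the expected total age equals $J_0$ plus the sum in \eqref{eq:id}. The best channel and a maximizer of $D_m(t)$ make this sum zero, which proves \eqref{eq:id}. By \eqref{eq:bell}, the values $D_m$ in slot $t$ are \emph{affine in $\nu_{t+1}$}.

\emph{Resets.} Divide the slots after $t$ into blocks of length $M$. Call a block a \emph{reset} if every source generates a packet in its first slot, none does in its other slots, and $U_\tau\le\mmin$ throughout. Blocks are resets independently, with a fixed positive probability. Let $t+Z$ be the last slot of the first reset. Then $Z$ has a geometric tail.

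Under any work-conserving policy, after slot $t+Z$ every $u_m$ and $g_m$ equals $t+Z-M+1$. Hence, when computing differences of $J_t$ between states, we may replace $J_t$ by the minimum expected total age in slots $t+1,\dots,\min\{t+Z,T\}$ over work-conserving policies. Call this minimum $\bar J_t$. It is finite for $T=\infty$, which defines $D_m$ in that case.

\begin{lemma}\label{lem:value}
There is a constant $\gamma\in(0,1)$ such that the following hold when all success probabilities after slot $t$ lie in $[\mmin,1]$. Write $X=\max_m(t+1-g_m)$.
\begin{enumerate}
\item[(i)] If $g\le g'\le u$ and $t<T$, then $J_t(u,g)-J_t(u,g')$ lies between $\|g'-g\|_1$ and $C\|g'-g\|_1$. In particular, $u_m-g_m\le D_m\le C(u_m-g_m)$.
\item[(ii)] $|D_m(\nu)-D_m(\nu')|\le CX\sum_{k\ge1}\gamma^k|\nu_{t+k}-\nu'_{t+k}|$.
\item[(iii)] Replacing $T$ by $\infty$ changes $D_m$ by at most $CX\gamma^{T-t}$.
\end{enumerate}
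\end{lemma}
\begin{IEEEproof}
(i) From $g'$, imitate an optimal policy for $g$. This gains $\|g'-g\|_1$ in slot $t+1$ and loses nothing later. From $g$, imitate an optimal work-conserving policy for $g'$. This loses at most $\|g'-g\|_1$ per slot, for at most $Z$ slots.

(ii) The cost counted in $\bar J_t$ is at most $MZ(X+Z)$. Suppose first that only $\nu_{t+k}$ changes. Follow an optimal policy for one sequence, and switch to any work-conserving rule if $U_{t+k}$ falls between the two values. That event has probability $|\nu_{t+k}-\nu'_{t+k}|$ and affects the reset status of only one block. Conditionally on it, $\E[MZ(X+Z)\mathbb I\{Z\ge k\}]\le CX\gamma^k$ for a suitable $\gamma<1$. Now change the coordinates one at a time.

(iii) The two costs differ only when $Z>T-t$, and the same tail bound applies.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:markov}}\label{app:lower}
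Write $I=[\alpha,\beta]$, $\mu=(\alpha+\beta)/2$, $q=1-\mu$ and $r=1-\lambda$.

\subsection{A critical state}
Let $\rho\in(0,1)$ be a rational constant, fixed in Lemma~\ref{lem:tie}. Call an integer $h>M$ \emph{admissible} if $\rho h$ is an integer. The state $s_h$ in slot $t$ is
\begin{gather*}
(u_1,g_1)=(t,\,t-2h),\quad(u_2,g_2)=(t-h,\,t-(3+\rho)h),\\
u_m=g_m=t-M\quad(m\ge3).
\end{gather*}
Let $G(h,\nu)$ be $D_1-D_2$ in this state when $T=\infty$. By Lemma~\ref{lem:value}(iii), it is affine in $\nu_{t+1}$. Let $t+S_1<t+S_2$ be the first two successful slots after $t$. Let $t+\sigma$ be the slot of the next arrival at source 2.

\begin{lemma}\label{lem:affine}
Uniformly over sequences $\nu$ in $I$ and admissible $h$,
\[
G(h,\nu)=h\,\Gamma(\nu)+\delta(\nu)+O(e^{-ch}),
\]
where $\delta(\nu)$ does not depend on $h$, $|\delta(\nu)|\le C$, and
\[
\Gamma(\nu)=\E\big[(S_2-S_1)\mathbb I\{\sigma\le S_1\}\big]-\rho\,\E S_1 .
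\]
\end{lemma}
\begin{IEEEproof}
$G$ equals $\bar J_t$ after a delivery from source 2, minus $\bar J_t$ after a delivery from source 1. For $m=1,2$, call $(t-g_m(\tau))^+$ the \emph{old} part of the age $x_m(\tau)$. Call the rest of the total age \emph{new}. For a fixed policy, the old cost is proportional to $h$. Neither the new cost nor work conservation depends on $h$.

The \emph{priority rule} serves source 1 if its old part is positive. Otherwise it serves source 2 if a delivery would reduce that source's old part. In all other slots it allows any work-conserving choice. Let $t+S'$ be the first successful slot at or after $t+\sigma$. Let $t+\tau_2$ be the first slot in which source 2 delivers a packet generated after $t$.

\emph{After a delivery from source 1}, the old cost is $h[(2+\rho)\tau_1+\tau_2]$, where $t+\tau_1$ is the first delivery from source 2. The rule attains $\tau_1=S_1$ and $\tau_2=S'$, and both are minimal.

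\emph{After a delivery from source 2}, the old cost is $h[\tau_1+(\tau_1+\tau_2)]$, where $t+\tau_1$ is now the first delivery from source 1. The rule attains
\[
\tau_1=S_1,\qquad\tau_2=S'+(S_2-S_1)\mathbb I\{\sigma\le S_1\}.
\]
Again $\tau_1$ is minimal. So is $\tau_1+\tau_2$, because the two deliveries need distinct successful slots and $\tau_2\ge S'$.

In both cases the rule minimizes the old cost on every sample path. If a policy first departs from the rule in a successful slot, its old cost exceeds the minimum by at least $h$. The expected minima in the two cases differ by $h\Gamma(\nu)$.

Fix either case. Let $hO^\star$ be the expected minimum old cost, and let $\Phi$ be the infimum of the expected new cost over policies that obey the rule. Then $0\le\Phi\le C$ and $\bar J_t\le hO^\star+\Phi$.

Conversely, take a work-conserving policy whose first departure occurs in slot $t+k$ with probability $p_k$. We have $p_k\le\Prob(Z\ge k)\le C\gamma^k$. Since that slot succeeds with probability at least $\alpha$, the expected old cost is at least $hO^\star+\alpha h\sum_kp_k$. Modify the policy to obey the rule from its first departure onward. Given a departure in slot $t+k$, the remaining new cost is at most $M(Z-k)(Z+M)$, whose conditional mean is at most $Ck$. So the original policy has expected new cost at least $\Phi-\sum_kCkp_k$. Therefore
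\begin{align*}
\bar J_t&\ge hO^\star+\Phi-\sum_kC\gamma^k(Ck-\alpha h)^+\\
&\ge hO^\star+\Phi-Ce^{-ch}.
\end{align*}
Subtracting the two cases proves the lemma.
\end{IEEEproof}

\subsection{Two futures that require different sources}
For $v\in I$, let $\nu^0(v)$ equal $v$ in slot $t+1$ and $\mu$ afterwards. Given $\ell\ge2$, let $\nu^1(v)$ be the same, except that it equals $\alpha$ in slot $t+\ell$.

\begin{lemma}\label{lem:tie}
There are a rational $\rho\in(0,1)$ and a constant $\ell_0$ such that:
\begin{enumerate}
\item[(i)] $G(h_0,\nu^0(\alpha))<0<G(h_0,\nu^0(\beta))$ for some admissible $h_0$.
\item[(ii)] For every $\ell\ge\ell_0$, there are an admissible $h\le C\ell$ and $v\in I$ such that $G(h,\nu^0(v))$ and $G(h,\nu^1(v))$ have opposite signs and absolute values at least $e^{-C\ell}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $V_k$ be the expected time from slot $t+k$ to the next successful slot. Let $f_k$ be the probability that the first success after slot $t+1$ occurs in slot $t+k$. Conditioning on slot $t+1$ gives
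\[
\Gamma_i(v):=\Gamma(\nu^i(v))=vP_i+(1-v)Q_i,
\]
where, with $V_k$ and $f_k$ computed under $\nu^i$,
\[
P_i=\lambda V_1-\rho,\quad Q_i=\sum_{k\ge2}f_k(1-r^k)V_k-\rho(1+V_1).
\]

Under $\nu^0$ we have $V_k=1/\mu$ and $f_k=\mu q^{k-2}$. For $\rho=\lambda/(1-qr)\in(0,1)$, summing the series gives
\[
P_0=\frac{\lambda^2q}{\mu(1-qr)},\qquad Q_0=-\frac{\lambda^2}{1-qr},
\]
so that $\Gamma_0(\mu)=0$. Fix a rational $\rho$ close enough to this value that $P_0>0>Q_0$ and $\Gamma_0(\alpha)<0<\Gamma_0(\beta)$. Lemma~\ref{lem:affine} gives (i).

Put $\eta=\mu-\alpha$. Passing to $\nu^1$ raises $V_k$ by $\eta q^{\ell-k-1}/\mu$ for $k<\ell$ and leaves the other $V_k$ unchanged. It leaves $f_k$ unchanged for $k<\ell$ and moves mass from $k=\ell$ to larger $k$, where $1-r^k$ is larger. Hence
\begin{align*}
P_1-P_0&=\lambda\eta q^{\ell-2}/\mu,\\
Q_1-Q_0&\ge\eta q^{\ell-3}\big((\ell-2)\lambda-q/\mu\big),
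\end{align*}
and both differences are $O(\ell q^\ell)$. For large $\ell$ the second is nonnegative.

For affine functions $\psi,\psi'$ on $I$, define the bilinear form $[\psi,\psi']=\psi(\beta)\psi'(\alpha)-\psi(\alpha)\psi'(\beta)$. For large $\ell$,
\begin{align*}
[\Gamma_0,\Gamma_1]&=(\beta-\alpha)\big(P_0(Q_1-Q_0)-Q_0(P_1-P_0)\big)\\
&\ge cq^\ell .
\end{align*}

Choose an admissible $H\in[C_1\ell,2C_1\ell]$, where $C_1$ is a large constant. For $j=1,2,3$, put $\psi^i_j(v)=G(jH,\nu^i(v))/H$. These are bounded affine functions of $v$. By Lemma~\ref{lem:affine}, $[\psi_j^0,\psi_j^1]$ is within $O(e^{-cH})$ of a quadratic polynomial in $j$ with leading coefficient $[\Gamma_0,\Gamma_1]$. The unknown $\delta$ enters only the lower coefficients. Taking the second difference,
\[
[\psi^0_1,\psi^1_1]-2[\psi^0_2,\psi^1_2]+[\psi^0_3,\psi^1_3]=2[\Gamma_0,\Gamma_1]+O(e^{-cH}).
\]
For large $C_1$, some $j$ therefore satisfies $|[\psi^0_j,\psi^1_j]|\ge cq^\ell$.

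For large $\ell$, both $\psi_j^0$ and $\psi_j^1$ are negative at $\alpha$ and positive at $\beta$. Their sum has a zero $v\in I$ and a slope $s\in(0,C]$. Moreover,
\[
[\psi^0_j,\psi^1_j]=[\psi^0_j,\psi_j^0+\psi^1_j]=-s(\beta-\alpha)\psi^0_j(v).
\]
Thus $\psi^1_j(v)=-\psi^0_j(v)$ and $|\psi^0_j(v)|\ge cq^\ell$. Take $h=jH$.
\end{IEEEproof}

\subsection{Reaching the critical state}
From now on $\mu_1(t)\in I$, and $\mu_n(t)=\mmin$ for $n\ge2$. The term of slot $t$ in \eqref{eq:id} is at least $\alpha(\max_mD_m(t)-D_{m(t)}(t))$.

Let $\Lambda=C_2h$, where $C_2\ge5$ is a large integer constant. Consider the following \emph{script} for slots $t-\Lambda,\dots,t$.
\begin{enumerate}
\item All sources generate a packet in slot $t-\Lambda$. That slot and the next $M-1$ slots succeed.
\item Source 2 generates a packet in slot $t-(3+\rho)h$, and that slot succeeds.
\item Source 1 generates a packet in slot $t-2h$, and that slot succeeds.
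\item Source 2 generates a packet in slot $t-h$.
\item Sources $3,\dots,M$ generate packets in slot $t-M$, and slots $t-M,\dots,t-3$ succeed. This step is empty if $M=2$.
\item Source 1 generates a packet in slot $t$.
\end{enumerate}
There are no other arrivals, and all other slots before $t$ fail. Whatever the past and the chosen channels, the script has probability at least $c_0^{\Lambda+1}$, where $c_0=\min\{\lambda,r\}^M\min\{\mmin,1-\beta\}$.

Under the script, a work-conserving scheduler reaches $s_h$ unless it serves source 2 in step 5. In that step, Lemma~\ref{lem:value}(i) gives $D_2\le Ch$, while some pending $m\ge3$ has $D_m\ge\Lambda-M$. For large $C_2$, serving source 2 therefore adds at least $\alpha$ to the term of that slot.

Let $B$ be the event that this error occurs while the script is still being followed. Let $A$ be the event that the script is completed without it. These events are disjoint, and
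\begin{equation}\label{eq:reach}
\Prob(A)+\Prob(B)\ge c_0^{\Lambda+1}.
\end{equation}
On $A$, the state in slot $t$ is $s_h$, and the scheduler serves source 1 or source 2.

\subsection{Proof of part (a)}
Let $\ell=\max\{W+1,\ell_0\}$, and take $h,v$ from Lemma~\ref{lem:tie}(ii). Let $L=C_3\ell>\Lambda+\ell$ for a large integer constant $C_3$, and let $t_i=iL$ for $i\ge0$. Draw independent fair bits $\xi_i$. In slots $t_i+1,\dots,t_i+L$, let $\mu_1$ follow $\nu^{\xi_i}(v)$. Realize this with $\bm\theta=\bm e_1$ and $\bm b_n(t)=\mu_n(t)\bm e_1$.

Fix $1\le i\le T/L-1$. In state $s_h$ at slot $t_i$, Lemma~\ref{lem:value}(ii),(iii) shows that the true $D_1-D_2$ is within $Ch\gamma^L$ of $G(h,\nu^{\xi_i}(v))$. For large $C_3$, it has the same sign and at least half the magnitude, whatever the other bits are.

Let $A_i,B_i$ be the events of the script ending at $t_i$. The bit $\xi_i$ affects only slot $t_i+\ell$, which is outside the window. It is therefore independent of $A_i$ and of the decision in slot $t_i$. Given $A_i$, this decision is wrong with probability $1/2$. Averaged over the bits, slots $t_i-\Lambda,\dots,t_i$ contribute at least
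\[
\alpha\Prob(B_i)+\tfrac\alpha4e^{-C\ell}\,\Prob(A_i)\ge e^{-C'\ell}
\]
to \eqref{eq:id}, for a constant $C'$, by \eqref{eq:reach} and $\Lambda\le C\ell$. These intervals are disjoint, and for $T\ge2L$ there are at least $T/(4L)$ of them. The average regret is at least $cTe^{-CW}$, so some choice of bits attains this bound. \hfill$\blacksquare$

This also proves the claim in Remark~1. Take $T=2L$, and let two channels carry the sequences with $\xi_1=0$ and $\xi_1=1$, with $\xi_0=0$ in both. Compare the channel policy that always uses the first channel with the one that switches to the second in slot $t_1+\ell$. They agree through slot $t_1$. By the argument above, no source policy is optimal for both.

\subsection{Proof of part (b)}
Take $h=h_0$ from Lemma~\ref{lem:tie}(i) and a large constant $L>\Lambda$. Let $t_i=iL$ for $1\le i\le k=\lfloor T/L\rfloor-1$. Set $\bm b_1(t_i+1)=v_i\bm e_1+\bm e_2$, and $\bm b_1(t)=\mu\bm e_1$ in all other slots. Set $\bm b_n(t)=\mmin\bm e_1$ for $n\ge2$. The two parameters are $\bm\theta_\pm=\bm e_1\pm\varepsilon\bm e_2$.

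In state $s_{h_0}$ at slot $t_i$, the true $D_1-D_2$ is affine in $\mu_1(t_i+1)$. By Lemma~\ref{lem:value} and the choice of $L$, it is bounded, at most $-c$ at $\alpha$, and at least $c$ at $\beta$. This holds for all values in $I$ of the later $\mu_1(t_j+1)$.

Choose $v_k,v_{k-1},\dots,v_1$, in that order, to make these differences zero when $\varepsilon=0$. Each $v_i$ is at a constant distance from the endpoints of $I$. Under $\bm\theta_\pm$, the change in slot $t_i+1$ moves $D_1-D_2$ by at least $c\varepsilon$ in the direction $\pm$. The changes in later slots move it by at most $C\gamma^L\varepsilon$. For large $L$, we obtain $\pm(D_1-D_2)\ge c\varepsilon$.

By the chain rule, the Kullback--Leibler divergence between the two laws $\Prob_\pm$ of the full history is at most $CT\varepsilon^2$. Take $\varepsilon=c_1/\sqrt T$ with $c_1$ small. By Pinsker's inequality, their total variation distance is then at most $c_0^{\Lambda+1}/2$. With \eqref{eq:reach}, this gives
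\begin{multline*}
\Prob_+\big(B_i\cup(A_i\cap\{m(t_i)=2\})\big)\\
+\Prob_-\big(B_i\cup(A_i\cap\{m(t_i)=1\})\big)\ge c_0^{\Lambda+1}/2 .
\end{multline*}
Each of these events costs at least $c\varepsilon$ under its own parameter. The two regrets therefore sum to at least $ck\varepsilon\ge c\sqrt T$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:markov}}
Use the random instance of part (a) with $\ell=\ell_0$. A scheduler that does not read the side information has average regret at least $c_2T$, for a constant $c_2>0$. Choose a constant $W_1$ for which the bound in Theorem~\ref{thm:upper} is at most $c_2T/2$ for large $T$.

The tuple $(t\bmod L,\mu_1(t),\dots,\mu_1(t+W_1))$ is a finite-state Markov chain. Encode it injectively as a number in $[0,1]$, and place that number in the second coordinate of $\bm b_1(t)$. This coordinate has coefficient zero, so the success probabilities are unchanged. A scheduler with window $0$ can decode the tuple and run Algorithm~\ref{alg} with window $W_1$ on the original features. Its advantage is at least $c_2T/2$. \hfill$\blacksquare$

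\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use two results of \cite[Theorem~2 and Lemma~11]{abbasi}, specialized to our setting. Consider ridge regression with unit regularization, at most $T$ predictable features, conditionally $\frac12$-sub-Gaussian noise, and feature and parameter norms at most $2$. With probability at least $1-\delta$, at all times,
\[
\|\bm A^{-1}\bm y-\bm\theta\|_{\bm A}\le2+\tfrac12\sqrt{d\ln((1+4T)/\delta)} .
\]
Also, $\sum\min\{1,\|\bm b\|^2_{\bm A^{-1}}\}\le2d\ln(1+4T)$, where each feature is measured before its own update.

When slot $\tau$ is committed, all earlier slots of its copy have finished, so these results apply to each copy. Take $\delta=T^{-4}$. With probability at least $1-T^{-3}$, for all $\tau$,
\[
\mu_{n(\tau)}(\tau)\le\mu^\star(\tau)\le\hat\nu_\tau\le\mu_{n(\tau)}(\tau)+e_\tau,
\]
where $e_\tau=\min\{1,2\omega\|\bm b_{n(\tau)}(\tau)\|_{\bm A_j^{-1}}\}$. Put $e_\tau=0$ for $\tau>T$.

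Let $X_t=1+\max_mx_m(t)$. On this event, Lemma~\ref{lem:value}(i),(ii) bounds the term of slot $t$ in \eqref{eq:id} by
\begin{multline*}
e_t\max_mD_m(t)+\max_mD_m(t)-D_{m(t)}(t)\\
\le CX_t\Big(\sum_{k=0}^{W'}\gamma^ke_{t+k}+\gamma^{W'}\Big).
\end{multline*}

The algorithm is work-conserving, so a reset among the previous $k$ slots implies $X_t\le k+1$. Hence $\E X_t\le C$, and $\max_tX_t\le C\ln T$ with probability at least $1-T^{-2}$. The sum in \eqref{eq:id} never exceeds $CT^2$. Therefore
\[
R(T)\le CT\gamma^{W'}+C\ln T\cdot\E\sum_\tau e_\tau+C .
\]

Each $e_\tau$ is determined before the arrivals of slot $\tau$, and that slot carries a transmission with conditional probability at least $\lambda$. Applying Cauchy--Schwarz to the slots with a transmission, over all $W'+1$ copies, gives
\[
\E\sum_\tau e_\tau\le\frac{2\omega}{\lambda}\sqrt{2T(W'+1)d\ln(1+4T)}\le C\sqrt T\ln^2T .
\]
Finally, $T\gamma^{W'}\le T\gamma^W+C$. \hfill$\blacksquare$

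\section{Proof of Proposition~\ref{prop}}\label{app:outage}
Let $h=\lceil\sqrt T\rceil$ and $H=\lfloor(T-2h)/3\rfloor$. In instance 1, the success probability is one in slots $h$, $h+1$, $2h$ and $2h+H$, and zero otherwise. Instance 0 also has probability one in every slot after $2h+H$. For large $T$ we have $W\le H$, so the instances are indistinguishable in slot $2h$. Identity \eqref{eq:id} and the reduction to work conservation do not require $\mmin>0$.

Fix the ages of the two newest packets in slot $h$ and in slot $2h$, and suppose that there is no arrival in slot $h+1$. For large $T$, both sources are delivered in slots $h$ and $h+1$, and both are pending in slot $2h$. In that slot put $y=g_2-g_1$ and $z=u_2-u_1$. Serving source 1 instead of source 2 lowers the total age by $y-z$ in each of the next $H$ slots.

In instance 0, the two resulting vectors $g$ differ by $O(h)$. Lemma~\ref{lem:value}(i), applied at $t=2h+H-1$, shows that the remaining costs differ by $O(h)$. Hence
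\[
D_1-D_2=H(y-z)+o(T).
\]

In instance 1, one delivery remains. Let $u'=u(2h+H)$. If source 1 was served, the best final value of $g_1+g_2$ is $\max\{u_1+u_2',\,u_1'+g_2\}$. We have $u_1-g_2\ge h/2$, and packet ages have geometric tails, so its mean is $u_1+2h+H-r/\lambda+o(1)$. The symmetric formula holds for source 2. The final values persist for $2H+O(1)$ slots, so
\[
D_1-D_2=H(y-3z)+o(T).
\]

When $y-z$ and $y-3z$ have opposite signs, either decision costs at least $\frac H2\min\{|y-z|,|y-3z|\}-o(T)$ on average over the two instances. The absence of arrivals in slot $h+1$ has probability $r^2$. Given this event, $y$ and $z$ are asymptotically independent, each taking the value $j\in\mathbb Z$ with probability $\lambda r^{|j|}/(2-\lambda)$. By Fatou's lemma and symmetry in the sign of $z$, the $\liminf$ is at least
\[
\frac{r^2\lambda^2}{3(2-\lambda)^2}\sum_{z\ge1}\ \sum_{z<y<3z}r^{y+z}\min\{y-z,3z-y\}.
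\]
The inner sum equals $r^{2z+1}(1-r^z)^2/\lambda^2$, which gives the stated bound. Its asymptotics follow from
\[
\lambda\sum_{k\ge1}r^{2k}(1-r^k)^2\to\tfrac12-\tfrac23+\tfrac14=\tfrac1{12}.
\]

For the converse, change source after each successful slot, sending a dummy packet when the selected source is not pending. For $\lambda=1$ this serves the oldest source and is optimal \cite[Proposition~1]{wang}. Its cost in that case is a lower bound on the optimum for every $\lambda$. Its service slots do not depend on the arrivals, and the newest packet in any slot has expected age at most $r/\lambda$. Its regret is therefore at most $2rT/\lambda$. \hfill$\blacksquare$

\end{document}
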